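# With a small parameter, the YPR, YLS and YHS techniques are drawn to the worst case of steepest descent on quadratics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The YPR, YLS and YHS conjugate gradient techniques of Yahaya, Kumam and Abubakar depend on a parameter $\mu_1$, which equals $0.01$ in their experiments. We ask what so small a conjugate term does to the speed of convergence. On a strictly convex quadratic with exact line search, the three techniques coincide, and each step is at least as good as a steepest descent step. Suppose that $\mu_1$ is below an absolute, non-explicit constant and that the eigenvalues present in the initial error have condition number $\kappa\ge2$. We prove that, in every dimension and from every such start, the logarithm of the objective gap falls at the asymptotic mean rate
$$2\log\frac{\kappa+1}{\kappa-1}+\frac{4\kappa}{(\kappa+1)^2}\Big(c_*\mu_1+O(\mu_1^{3/2})\Big).$$
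The first term is the *worst-case* rate of steepest descent. We have $c_*=1$ if the normalized gradients settle on two directions and $c_*=5/4$ otherwise. In the plane they never settle. For $\mu_1\le0.01$ and $\kappa\ge10$, an explicit planar bound shows that the techniques can be slower than steepest descent by a factor of order $\kappa\log\kappa$. The results transfer locally to multiobjective quadratics with a common Hessian.

*2020 Mathematics Subject Classification.* 90C52, 90C29, 65K05, 65F10.

*Key words and phrases.* Conjugate gradient method; rate of convergence; zigzagging; vector optimization.

## 1. Introduction

Conjugate gradient (CG) techniques for vector optimization originate with Lucambio Pérez and Prudente [6]. Much is now known about their global convergence; see [7] for recent progress. Less is known about their speed.

Consider the problem of minimizing $F=(F_1,\dots,F_m)$ in the order of $\mathbb R^m_+$, and put
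$$\zeta(z,d)=\max_i\langle\nabla F_i(z),d\rangle,\qquad u(z)=\arg\min_d\{\zeta(z,d)+\tfrac12\|d\|^2\}.$$
A CG technique generates
$$z_{k+1}=z_k+t_kd_k,\qquad d_1=u(z_1),\qquad d_k=u(z_k)+\beta_kd_{k-1}.$$
The line search is *exact* if $\zeta(z_{k+1},d_k)=0$. Building on scalar formulas such as those of Wei, Li and Qi [11], Yahaya, Kumam and Abubakar [12] introduced
$$\beta_k=\frac{\big(\mu_1\|u(z_k)\|^2-|\zeta(z_{k-1},u(z_k))|\big)_+}{\mu_2|\zeta(z_k,d_{k-1})|+\Delta_k},\qquad 0<\mu_1<1,\quad \mu_2>\mu_1. \tag{1.1}$$
Here $\Delta_k$ is $\|u(z_{k-1})\|^2$ for YPR, $-\zeta(z_{k-1},d_{k-1})$ for YLS, and $\zeta(z_k,d_{k-1})-\zeta(z_{k-1},d_{k-1})$ for YHS. They proved sufficient descent and global convergence, and ran their tests with $\mu_1=0.01$. With this value the techniques look like mild improvements of steepest descent. Does the small conjugate term help in the long run?

The first test of a CG technique is a strictly convex quadratic with exact line search. There, steepest descent multiplies the objective gap by at most $((\kappa-1)/(\kappa+1))^2$ per step. This is Kantorovich's bound [9, Theorem 3.3]. Akaike [1] showed that the normalized gradients approach two alternating directions, with a rate that depends on the start. Yu [13] determined the essential best rate, and showed that without intermediate eigenvalues the average rate is fast on ill-conditioned problems. Forsythe [5] conjectured the two-direction behaviour for restarted CG, and the preprint [2] proves it for restart lengths up to three and refutes it for longer ones. CG with a wrong first direction may converge only linearly [3, 10], and worst-case rates for two classical nonlinear CG formulas are studied in [4]. None of these results covers (1.1), which damps the conjugate term by a varying amount and sometimes switches it off.

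We show that, for small $\mu_1$ and $\kappa\ge2$, the conjugate term removes all the fast starts of steepest descent. Every run approaches Kantorovich's rate up to a correction of order $\mu_1$. We compute the correction, with an error that is uniform in the dimension, the spectrum and the start. The slow two-direction cycle is repelling, so the conclusion does not follow from convergence to a cycle. Instead, an oscillation around the cycle grows until the truncation in (1.1) stops it, and this produces the coefficient $5/4$. We know of no earlier published result on the rate of these techniques.

Section 2 derives exact identities for the iteration. Section 3 proves the rate theorem, the explicit planar bound and the multiobjective version. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

Until Corollary 3.1 there is a single objective, $f(z)=\frac12\langle z,Az\rangle$ with $A$ symmetric positive definite, and the line search is exact. Write $\mu=\mu_1$, $g_k=Az_k$ and $s_k=t_kd_k$. Since $\langle g_k,d_{k-1}\rangle=0$ and $\langle g_k,d_k\rangle=-\|g_k\|^2$, all three versions of (1.1) become
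$$\beta_k=\theta_k\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \theta_k=(\mu-|\gamma_k|)_+,\qquad \gamma_k=-\frac{\langle g_k,g_{k-1}\rangle}{\|g_k\|^2}.$$
This section allows $\mu=0$, which is steepest descent.

The iterates stay in the span of the projections of $z_1$ onto the eigenspaces of $A$. We restrict $A$ to this span and assume that its dimension $n$ is at least two. The eigenvalues are then simple. We write $x(\lambda)$ for the coordinate of $x$ along a unit eigenvector for $\lambda$, so that every $z_1(\lambda)$ is nonzero.

**Definition 2.1.** Let $\ell<L$ be the extreme eigenvalues of the restricted matrix, and put
$$\kappa=\frac L\ell,\qquad \bar\lambda=\frac{L+\ell}2,\qquad w=\frac{L-\ell}2,\qquad \omega=\frac{\bar\lambda}w=\frac{\kappa+1}{\kappa-1}.$$
Let $x_k=s_k/\|s_k\|$, $y_k=g_k/\|g_k\|$ and $\tau_k=1/t_k$. Let $\alpha_k\in[0,\pi/2)$ be the angle between $d_k$ and $-g_k$. Put $R_k=\langle x_k,Ax_k\rangle$ and $S_k=\langle y_k,Ay_k\rangle$. For $k\ge2$, put
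$$K_k=\langle y_k,Ax_{k-1}\rangle,\qquad B_k=\frac{\|g_k\|}{\|s_{k-1}\|},\qquad r_k=\frac{R_k}{R_{k-1}},\qquad \Gamma_k=\theta_kr_k,$$
$$X_k=\frac{\theta_kB_k^2}{R_{k-1}},\qquad \chi_k=1+\gamma_k-\theta_k,\qquad \eta_k=\frac{B_{k+1}}{\chi_kB_k}.$$

For $\mu=0$, the inequality $\eta_k\ge1$ below is Akaike's variance inequality [1].

**Lemma 2.1.** *The iteration does not terminate. For $k\ge2$ we have $\gamma_k\ge0$, $\eta_k\ge1$, and*
$$K_k=(1+\gamma_k)B_k,\qquad \tan\alpha_k=\frac{\theta_kB_k}{R_{k-1}},\qquad \gamma_{k+1}=\frac{\Gamma_k}{\chi_k\eta_k^2}, \tag{2.1}$$
$$\tau_k=\frac{R_k}{\cos^2\alpha_k}=R_k+\Gamma_kX_k=S_k-(2+2\gamma_k-\theta_k)X_k, \tag{2.2}$$
$$K_k^2\le\min\{(L-R_{k-1})(R_{k-1}-\ell),\ (R_{k-1}-\ell)(S_k-\ell),\ (L-R_{k-1})(L-S_k)\}. \tag{2.3}$$

*Proof.* We have $g_2\ne0$ and $\gamma_2=0$. Suppose that $g_k\neq0$ and $\gamma_k\ge0$, so that $\chi_k\ge1-\mu$.

The first two identities in (2.1) follow from $As_{k-1}=g_k-g_{k-1}$ and $t_{k-1}\|g_{k-1}\|^2=R_{k-1}\|s_{k-1}\|^2$. Substituting $d_k=\|g_k\|(-y_k+\tan\alpha_k\,x_{k-1})$ into $\tau_k=\langle d_k,Ad_k\rangle/\|g_k\|^2$ gives (2.2).

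The unit vector $x_k^\perp=(x_{k-1}-\sin\alpha_k\,x_k)/\cos\alpha_k$ is orthogonal to $x_k$, and
$$g_k=R_k\|s_k\|(-x_k+\tan\alpha_k\,x_k^\perp),\qquad \langle x_k^\perp,Ax_k\rangle=-K_k+(R_{k-1}-R_k)\tan\alpha_k.$$
Hence $\langle x_k^\perp,g_{k+1}\rangle=-\chi_kB_k\|s_k\|$. This gives $g_{k+1}\ne0$ and
$$\langle x_k^\perp,y_{k+1}\rangle=-1/\eta_k, \tag{2.4}$$
so $\eta_k\ge1$. It also gives $\gamma_{k+1}=R_k\tan\alpha_k\,\chi_kB_k/B_{k+1}^2\ge0$, which is the last identity in (2.1).

Finally, $K_k\le\|(A-R_{k-1})x_{k-1}\|$ and $(L-A)(A-\ell)\succeq0$ give the first bound in (2.3). The other two are the Cauchy–Schwarz inequalities for $A-\ell$ and $L-A$. □

In particular, $0<B_k\le K_k\le w$. A step lowers $f$ by $\|g_k\|^2/(2\tau_k)$, and $\tau_k\le S_k$. So each step is at least as good as the steepest descent step from the same point.

Next we show that the extreme components never vanish. We use the Lanczos form of the recurrence (see [8]), together with vectors modelled on the Christoffel–Darboux kernel. Put $b_{k+1}=\tau_k\|g_{k+1}\|/\|g_k\|=B_{k+1}/\cos\alpha_k$. Then $X_k=\theta_kb_k^2/\tau_{k-1}$. Applying $A$ to $g_k=-d_k+\beta_kd_{k-1}$ gives
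$$b_{k+1}y_{k+1}=(\tau_k+X_k-A)y_k-\theta_kb_ky_{k-1}, \tag{2.5}$$
where $\theta_1=X_1=0$.

Let $\lambda_0\in\{\ell,L\}$, with $\varsigma=1$ for $\ell$ and $\varsigma=-1$ for $L$. Define
$$p_k=\varsigma(\tau_k+X_k-\lambda_0)-Y_k,\qquad Y_1=0,\qquad Y_k=\theta_kb_k^2/p_{k-1}.$$
A superscript indicates $\lambda_0$ when needed.

**Lemma 2.2.** *For all $k$ we have $p_k>0$ and*
$$b_{k+1}y_{k+1}(\lambda_0)=\varsigma p_ky_k(\lambda_0). \tag{2.6}$$
*If $\mu\le1/4$, then*
$$X_k\le Y_k^\ell\le2\mu p_k^\ell,\qquad X_k\le2p_k^L,\qquad Y_k^L\le X_k+2\mu p_k^L. \tag{2.7}$$

*Proof.* Put $M=\varsigma(A-\lambda_0)\succeq0$ and $q_k=\varsigma^ky_k$. Define $h_1=q_1$ and $h_k=q_k+(\theta_kb_k/p_{k-1})h_{k-1}$. As long as these vectors are defined, (2.5) gives
$$Mh_k=p_kq_k-b_{k+1}q_{k+1},$$
whose $\lambda_0$-coordinate is (2.6).

Let $N_k=\langle h_k,Mh_k\rangle\ge0$. By the definition of $\gamma_k$ and (2.1),
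$$\langle q_k,q_{k-1}\rangle=-\varsigma\gamma_kb_k/\tau_{k-1},\qquad b_{k+1}\langle q_{k+1},q_k\rangle=-\varsigma\chi_kX_k.$$
Therefore
$$\langle h_k,Mh_{k-1}\rangle=-b_k\Big(1-\theta_k\frac{N_{k-1}}{p_{k-1}}+\varsigma\gamma_k\frac{p_{k-1}}{\tau_{k-1}}\Big), \tag{2.8}$$
$$N_k=p_k+\varsigma(1-\theta_k)X_k-\Big(1-\theta_k\frac{N_{k-1}}{p_{k-1}}\Big)Y_k .$$

We prove by induction, for both values of $\lambda_0$ together, that $p_k>0$, $N_k\le p_k$ and $p_k^\ell\le\tau_k-\ell$. This holds for $k=1$, where $p_1=N_1$. If it holds before $k$, then
$$p_k\ge N_k+(1-\theta_k)(Y_k-\varsigma X_k),\qquad Y_k^\ell=X_k\tau_{k-1}/p^\ell_{k-1}\ge X_k. \tag{2.9}$$
Thus $N_k\le p_k$ and $p_k^\ell\le\tau_k-\ell$. If $\theta_k>0$, then $Y_k-\varsigma X_k>0$, so $p_k>0$. If $\theta_k=0$, then $p_k=\langle y_k,My_k\rangle$, which is positive because both extreme coordinates of $y_k$ are nonzero by (2.6). This completes the induction.

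For (2.7) we may assume $\theta_k>0$, so that $\theta_k+\gamma_k=\mu$. The bound $X_k\le2p_k^L$ follows from (2.9). If $\lambda_0=L$ and $p_{k-1}>\tau_{k-1}$, then $Y_k\le X_k$. In all other cases the bracket in (2.8) is at least $1-\mu$, and Cauchy–Schwarz gives
$$p_{k-1}p_k\ge N_{k-1}N_k\ge(1-\mu)^2b_k^2.$$
Hence $Y_k\le2\mu p_k$. □

In the plane the iteration reduces to an explicit map. Put
$$G(\psi,\alpha)=\arctan\Big(\frac{\mu\cos\psi}{\omega+\sin\psi}-(1+\mu)\tan\alpha\Big).$$
In any dimension, define $\psi_k\in(-\pi/2,\pi/2)$ by $R_k=\bar\lambda+w\sin\psi_k$.

**Lemma 2.3.** *If $n=2$, then $\eta_k=1$ for $k\ge2$. For $k\ge1$ we have $S_{k+1}=\bar\lambda-w\sin\psi_k$, $K_{k+1}=w\cos\psi_k$, and*
$$\alpha_{k+1}=G(\psi_k,\alpha_k)_+,\qquad \psi_{k+1}=-\psi_k-2\alpha_{k+1}, \tag{2.10}$$
$$\frac{f(z_k)}{f(z_{k+1})}=1+\frac{\ell L}{B_{k+1}^2},\qquad B_{k+1}=K_{k+1}-R_k\tan\alpha_k. \tag{2.11}$$

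*Proof.* By (2.4), $y_{k+1}=-x_k^\perp$ and $\eta_k=1$. The trace and determinant of $A$ in the orthonormal basis $(x_k,y_{k+1})$ give $S_{k+1}$ and $K_{k+1}$.

By (2.1), $\gamma_{k+1}B_{k+1}=R_k\tan\alpha_k$. This gives the formula for $B_{k+1}$, and also
$$R_k\tan\alpha_{k+1}=\big(\mu K_{k+1}-(1+\mu)R_k\tan\alpha_k\big)_+.$$
With $\alpha=\alpha_{k+1}$, the next basis is $(\sin\alpha\,x_k-\cos\alpha\,y_{k+1},\ -\cos\alpha\,x_k-\sin\alpha\,y_{k+1})$. In it we find $R_{k+1}=\bar\lambda-w\sin(\psi_k+2\alpha)$ and $K_{k+2}=w\cos(\psi_k+2\alpha)$. This proves (2.10).

Lastly, $2f(z_{k+1})=\langle g_{k+1},A^{-1}g_{k+1}\rangle=\|g_{k+1}\|^2R_k/(\ell L)$, while $2f(z_k)-2f(z_{k+1})=R_k\|s_k\|^2$. □

## 3. Main results

Kantorovich's worst case corresponds to $B_k=w$ in (2.11). We first prove, in every dimension, that $K_k$ eventually stays near $w$. We then analyse the motion in that region.

Fix an absolute constant $\varepsilon\in(0,1/600]$, whose value is chosen in the proof of Theorem 3.1. Put $\varepsilon_1=\sqrt\varepsilon/2$ and $\varepsilon_2=\varepsilon_1/1000$. The following assumption is in force through Theorem 3.1.

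**Assumption 3.1.** *We have $\kappa\ge2$, and $\mu>0$ is sufficiently small in terms of $\varepsilon$ alone.*

Define
$$W_k=|y_k(\ell)y_k(L)|,\qquad E_k=\frac{(L-R_k)(R_k-\ell)}{K_{k+1}^2}\ge1,\qquad \Phi_k=\log K_k+\varepsilon_2\log W_k\le\log w.$$

**Lemma 3.1.** *For $k\ge2$,*
$$\frac{K_{k+1}}{K_k}=\frac{\chi_k\eta_k+\Gamma_k/\eta_k}{1+\gamma_k}\ge(1-\mu)\sqrt{\eta_k^2+2\Gamma_k}, \tag{3.1}$$
$$X_k\le2\Gamma_k(L-R_k),\qquad p_k^\ell\ge\frac{\tau_k-\ell}{1+2\mu},\qquad p_k^L\ge\frac{L-R_k}{(1+2\mu)(1+50\Gamma_k)}, \tag{3.2}$$
$$\frac{W_{k+1}}{W_k}\ge\frac{E_k}{(1+2\mu)^2(1+50\Gamma_k)}, \tag{3.3}$$
$$\Phi_{k+1}-\Phi_k\ge\tfrac14\log(\eta_k^2+2\Gamma_k)+\varepsilon_2\log E_k-2\mu. \tag{3.4}$$

*Proof.* The identity in (3.1) follows from (2.1). Since $\Gamma_k>0$ forces $\gamma_k<\mu$, the ratio is at least $(1-\mu)(\eta_k+\Gamma_k/\eta_k)$. This proves (3.1).

By (2.3),
$$X_k=\Gamma_kB_k^2/R_k\le\Gamma_kK_{k+1}^2/(\chi_k^2R_k)\le2\Gamma_k(L-R_k).$$
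The bound on $p_k^\ell$ is immediate from (2.7). By (2.2) and (2.7),
$$L-R_k=p_k^L+Y_k^L+(1+\Gamma_k)X_k\le(1+2\mu)p_k^L+(2+\Gamma_k)X_k.$$
Use $X_k\le2\Gamma_k(L-R_k)$ if $\Gamma_k\le1/12$, and $X_k\le2p_k^L$ otherwise. This completes (3.2).

By (2.6), $W_{k+1}/W_k=p_k^\ell p_k^L\cos^2\alpha_k/B_{k+1}^2$. Since $(\tau_k-\ell)\cos^2\alpha_k\ge R_k-\ell$, we get (3.3). Finally, (3.4) follows from (3.1), (3.3) and $1+50\Gamma_k\le(1+2\Gamma_k)^{25}$. □

A single step may lower $\Phi$. The next lemma shows that a block of steps raises it unless $K_k$ is near $w$.

**Lemma 3.2.** *There are $H\in\mathbb N$ and $\delta>0$, depending only on $\varepsilon$, with the following property. If $k\geq2$ and $K_k\le(1-\varepsilon)w$, then either*

*(a) $\Phi_{k+H}\ge\Phi_k+\delta$, or*

*(b) $\Phi_{k+H}\ge\Phi_k+\mu$ and $K_{k+H}\ge K_k$.*

*Proof.* Let $H_0=\lceil4/\varepsilon_1\rceil+4$, and choose $H$ with $(H-H_0-1)\varepsilon_1/8\ge2H_0+3$. In this proof the implied constants depend only on $\varepsilon$. We take $\delta$ small and $\mu\le\delta$, and suppose that (a) fails.

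By (3.4), the numbers $\eta_j-1$, $\Gamma_j$ and $E_j-1$ are $O(\delta)$ for $k\le j<k+H$. For these $j$, (3.1) gives
$$(L-R_j)(R_j-\ell)=(1+O(\delta))K_k^2.$$
Let $R^\pm=\bar\lambda\pm\sqrt{w^2-K_k^2}$ and $r=R^+/R^-$. We have $R^+-R^-\ge2w\sqrt\varepsilon$ and $L\le4w$, so $1-1/r\ge\varepsilon_1$. Since $K_k^2\le2wR^-$, each $R_j$ lies within $O(\delta)R^-$ of $R^+$ or of $R^-$.

Let $k<j<k+H$. By (2.3),
$$S_j-\ell\ge(L-R_{j-1})/E_{j-1},\qquad L-S_j\ge(R_{j-1}-\ell)/E_{j-1}.$$
Also $S_j-R_j=O(\delta)w$, by (2.2) and (3.2). Hence $R_j+R_{j-1}=R^++R^-+O(\delta)w$, so $R_j$ alternates between the two values. Call $j$ *rising* if $r_j=(1+O(\delta))r$, and *falling* if $r_j=(1+O(\delta))/r$.

By (2.1), $\theta_{j+1}=(\mu-(1+O(\delta))\theta_jr_j)_+$. For a rising $j$ followed by a falling index, two applications give
$$\theta_{j+2}\ge\min\{\mu,\ \theta_j+\varepsilon_1\mu/2\}.$$
Moreover, $\theta_j=\mu$ at a rising index implies $\theta_{j+1}=0$. So for $k+H_0\le j<k+H$ we have $\theta_j=\mu$ at rising indices and $\theta_j=0$ at falling ones.

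At such a rising index $\gamma_j=0$, and (3.1) gives $K_{j+1}/K_j\ge1+\mu(r_j-1)$. As $\mu r_j=\Gamma_j=O(\delta)$, the quantity $\log K$ gains at least $\varepsilon_1\mu r/2$. By (3.3), $\log W$ loses at most $104\mu r$. At such a falling index, $K$ does not decrease and $\log W$ loses at most $4\mu$.

Each such pair of steps therefore adds at least $\varepsilon_1\mu/4$ to both $\log K$ and $\Phi$. At most $H_0+1$ steps remain, and each subtracts at most $2\mu$. The choice of $H$ gives (b). □

**Lemma 3.3.** *If $K_j\ge(1-3\varepsilon)w$ for $2\le k\le j\le k'$, then $W_{k'}\ge W_k/100$. If this lower bound on $K_j$ holds for all $j\ge k$, then $y_j(\lambda)\to0$ for every eigenvalue $\lambda\in(\ell,L)$.*

*Proof.* We may assume $k'>k$. For $k\le j<k'$, (2.3) puts $R_{j-1}$ and $R_j$ within $\sqrt{6\varepsilon}\,w\le w/10$ of $\bar\lambda$. Hence $\tan\alpha_j\le2\mu$, $\Gamma_j\le2\mu$ and $b_{j+1}\le3w/2$. We also have $p_j^L\le L-R_j$ and $p_j^\ell\le\tau_j-\ell$. Together with (3.2), these give $p_j\in[3w/4,3w/2]$ for both values of $\lambda_0$.

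Fix $\lambda_0$ and an eigenvalue $\lambda$ with $a:=|\lambda-\lambda_0|\le w$. Put
$$\hat y_j=y_j(\lambda)/y_j(\lambda_0),\qquad D_j=p_j(\hat y_j-\hat y_{j+1}).$$
For $k<j<k'$, (2.5) and (2.6) give
$$D_j=a\hat y_j+\frac{\theta_jb_j^2}{p_{j-1}^2}D_{j-1},$$
and the last coefficient is at most $4\mu$. Note that $|1-a/p_j|+a/(2w)\le1-a/(6w)$. Thus $V_j=|\hat y_j|+|D_{j-1}|/(2w)$ satisfies
$$V_{j+1}\le\Big(1-\frac a{6w}\Big)V_j.$$
This proves the second assertion. It also gives $|\hat y_{k'}|\le V_{k+1}\le|\hat y_k|+2|\hat y_{k+1}|$.

Let $P$ be the sum of $y_{k'}(\lambda)^2$ over $|\lambda-\lambda_0|\le w$, and let $t$ be the midpoint of the opposite half of $[\ell,L]$. Then
$$0.99w^2\le K_{k'}^2\le\|(A-t)y_{k'}\|^2\le w^2/4+9w^2P/4,$$
so $P\ge1/4$. Taking Euclidean norms over these $\lambda$, and using (2.6), we get
$$\frac12\le|y_{k'}(\lambda_0)|\Big(\frac1{|y_k(\lambda_0)|}+\frac2{|y_{k+1}(\lambda_0)|}\Big)\le5\,\frac{|y_{k'}(\lambda_0)|}{|y_k(\lambda_0)|}.$$
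Multiplying the inequalities for $\ell$ and $L$ finishes the proof. □

**Lemma 3.4.** *We have $K_k\ge(1-3\varepsilon)w$ for all large $k$.*

*Proof.* Call $k$ *high* if $K_k>(1-\varepsilon)w$, and *low* if $K_k<(1-3\varepsilon)w$. Start at an index that is not high and apply Lemma 3.2 to consecutive blocks. Since $\Phi$ is bounded above, some block ends at a high index.

Suppose that there are infinitely many low indices. Let $i$ be high, let $j$ be the first low index after $i$, and let $k$ be the last high index before $j$. Lemma 3.3 on $[i,k]$ and (3.4) give $\Phi_{k+1}\ge\Phi_i-1$.

Run blocks from $k+1$ until one ends at a high index $i'$. Then $i'>j$. Let $N$ of these blocks satisfy (a). The others do not lower $K$, and each single step multiplies $K$ by at least $1-\mu$. Hence
$$(1-3\varepsilon)w>K_j\ge(1-\mu)^{H(N+1)+1}(1-\varepsilon)w.$$
For small $\mu$ this forces $N\delta\ge2$, so $\Phi_{i'}\ge\Phi_i+1$. Repeating the argument contradicts $\Phi\le\log w$. □

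**Theorem 3.1.** *There are absolute constants $\mu_0,C_0>0$ with the following property. Apply YPR, YLS or YHS to $f$ with exact line search and $0<\mu\le\mu_0$, from any $z_1$ with $\kappa\ge2$. Put $c_*=1$ if the sequence $g_{2k}/\|g_{2k}\|$ converges, and $c_*=5/4$ otherwise. Then every limit point $\Lambda$ of $k^{-1}\log(f(z_1)/f(z_k))$ satisfies*
$$\left|\Lambda-2\log\frac{\kappa+1}{\kappa-1}-\frac{4\kappa}{(\kappa+1)^2}\,c_*\mu\right|\le\frac{4\kappa}{(\kappa+1)^2}\,C_0\mu^{3/2}.$$
*If $c_*=1$, the odd normalized gradients converge too. If $n=2$, then $c_*=5/4$.*

*Proof.* Here the constants in $O(\cdot)$ are absolute and independent of $\varepsilon$. The symbol $o(1)$ refers to $k\to\infty$ along the given run.

*Step 1: reduction to the planar map.* By Lemmas 3.3 and 3.4, eventually $|\sin\psi_k|\le\sqrt{6\varepsilon}$ and $\tan\alpha_k\le2\mu$, and the interior coordinates of $y_k$ tend to zero. So do those of $x_k=-\cos\alpha_k\,y_k+\sin\alpha_k\,x_{k-1}$. Then (2.4) gives $\eta_k\to1$. The proof of Lemma 2.3 now yields all its formulas up to errors $o(1)$. These errors vanish if $n=2$.

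*Step 2: rescaling.* We have $1<\omega\le3$. The map (2.10) has a fixed point $(\psi_*,\alpha_*)$ with $\psi_*=-\alpha_*$ and
$$(2+\mu)\tan\alpha_*=\frac{\mu\cos\alpha_*}{\omega-\sin\alpha_*},\qquad \alpha_*=\frac\mu{2\omega}+O(\mu^2).$$
Define $\nu>0$ by $\nu^2=-2\partial_\psi G(\psi_*,\alpha_*)=2\mu\omega^{-2}(1+O(\mu))$. Put
$$\xi_k=\frac{\nu(\psi_k-\psi_*)}{2\alpha_*}=(1+O(\mu))\sqrt{\frac2\mu}\,(\psi_k-\psi_*),\qquad v_k=\frac{\alpha_k}{\alpha_*}-1.$$
Then $v_k\ge-1$, $v_k=O(1)$ and $\sqrt\mu\,\xi_k=O(\sqrt\varepsilon+\mu)$.

In this region $\partial_\alpha G=-(1+\mu)+O(\mu^2)$, and the first three $\psi$-derivatives of $G$ are $O(\mu)$. Taylor's formula gives
$$v_{k+1}=-v_k-\nu\xi_k+e_k+c_k,\qquad \xi_{k+1}=-\xi_k-\nu v_{k+1}+o(1), \tag{3.5}$$
$$e_k=-\mu v_k+q_*\mu\xi_k^2+O(\mu^2|v_k|+\mu^{3/2}|\xi_k|^3)+o(1),$$
where $q_*=O(1)$ does not depend on $k$. The term $c_k\ge0$ comes from the truncation, and $c_k>0$ only if $v_{k+1}=-1$.

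Put $I_k=\xi_k^2+\nu\xi_kv_k+v_k^2$. From (3.5),
$$I_{k+1}-I_k=(e_k+c_k)(v_{k+1}-v_k)+o(1). \tag{3.6}$$
If $c_k>0$, then $v_k\ge1-|\nu\xi_k|-|e_k|\ge0$, provided that $\varepsilon$ is small. Hence, for large $k$,
$$I_{k+1}-I_k\le-c_k+O(\mu(1+\xi_k^2)). \tag{3.7}$$

*Step 3: truncation limits the oscillation.* Consider a block of $J=\lceil2\pi/\nu\rceil$ steps starting at a large $k$. Put $\varrho=\sqrt{I_k}$, and let $\mathcal C$ be the sum of the $c_j$ in the block. By (3.5), $\xi_j=O(1+\varrho)$ throughout the block, so $\sum|e_j|=O(\sqrt\mu(1+\varrho^2))$.

Without $e_k$, $c_k$ and $o(1)$, the map (3.5) is linear and preserves $I$. Its negative is within $O(\nu^2)$ of the rotation by $\nu$. Summing the perturbations, we obtain for some phase $\varphi$
$$(\xi_j,v_j)=(-1)^j\varrho\big(\cos(j\nu+\varphi),\sin(j\nu+\varphi)\big)+O\big(\mathcal C+\sqrt\mu(1+\varrho^2)\big). \tag{3.8}$$
The block covers a full turn, and $v_j\ge-1$. So $\varrho-1\le O(\mathcal C+\sqrt\mu(1+\varrho^2))$. With (3.7), this gives an absolute $C_1>0$ such that
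$$I_{k+J}-I_k\le-(\varrho-1)/C_1+O(\sqrt\mu(1+\varrho^2)).$$

Now $1+\varrho^2=2+(\varrho+1)(\varrho-1)$ and $\sqrt\mu(\varrho+1)=O(\sqrt\varepsilon+\sqrt\mu)$. We fix $\varepsilon$ so small that, for $\varrho\ge1$, the right side above is at most $-(\varrho-1)/(2C_1)+O(\sqrt\mu)$. By (3.7), $I$ rises by at most $O(\sqrt\mu)$ within a block with $\varrho\le2$. Consequently $I_k\le1+O(\sqrt\mu)$ for all large $k$.

*Step 4: smaller oscillations grow.* If $c_j>0$, then $v_{j+1}=-1$, so $I_{j+1}\ge1-\nu^2/4$. At every other step, (3.6) shows that $I$ changes by $O(\mu)$. Therefore, within a block,
$$I_j\ge\min\{I_k,1\}-O(\sqrt\mu). \tag{3.9}$$
Also, by (3.7), there is an absolute $C_2$ such that $I_k\le1-C_2\sqrt\mu$ implies $\mathcal C=0$.

In a block of the latter kind, $e_j=O(\mu\sqrt{I_j})+o(1)$. So (3.8) holds with the smaller error $O(\sqrt\mu\,\varrho)+o(1)$, and (3.6) becomes
$$I_{j+1}-I_j=2\mu v_j^2-2q_*\mu\xi_j^2v_j+O(\mu^{3/2}\varrho^2)+o(1).$$
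Up to $o(1)$, the mean of $v_j^2$ over the block is $\varrho^2(\frac12+O(\sqrt\mu))$, and consecutive values of $\xi_j^2v_j$ cancel to within $O(\sqrt\mu\,\varrho^3)$. Thus
$$I_{k+J}\ge(1+\mu J/2)I_k+o(1)\qquad\text{if } I_k\le1-C_2\sqrt\mu. \tag{3.10}$$

If $\limsup I_k>0$, start at a late index where $I_k$ exceeds half of this limit superior. The error in (3.10) is then negligible, so $I$ grows until it reaches $1-C_2\sqrt\mu$. By (3.9) and (3.10), it stays above $1-O(\sqrt\mu)$ afterwards. This leaves two cases.

* **Case 1: $I_k\to0$.** Then $S_k$ converges, and hence so do $y_k(\ell)^2$ and $y_k(L)^2$. By the signs in (2.6), both $y_{2k}$ and $y_{2k+1}$ converge.
* **Case 2: eventually $I_k=1+O(\sqrt\mu)$.** By (3.7), $\mathcal C=O(\sqrt\mu)$ in every late block. By (3.8), the block means of $\xi_j^2$ and $v_j$ are $\frac12+O(\sqrt\mu)$ and $O(\sqrt\mu)$. In each block, $\xi_j$ comes near both $1$ and $-1$ at odd indices. So $S_{2k}$, and hence $y_{2k}$, does not converge.

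If $n=2$, then (3.10) has no error term, so Case 1 would force $I_k=0$ for some $k$. As $\alpha_*>0$, the fixed point is its own only preimage under (2.10). Going backwards would give $\alpha_1=\alpha_*$, whereas $\alpha_1=0$. So Case 2 holds when $n=2$.

*Step 5: the rate.* In both cases $\psi_k=O(\sqrt\mu)$. By (2.11),
$$\frac{B_{k+1}}w=1-\frac{\psi_k^2}2-\omega\alpha_k+O(\mu^{3/2})+o(1)=1-\frac\mu2\Big(1+v_k+\frac{\xi_k^2}2\Big)+O(\mu^{3/2})+o(1).$$
Since $\ell L=(\omega^2-1)w^2$,
$$\log\frac{f(z_k)}{f(z_{k+1})}=2\log\omega+(1-\omega^{-2})\Big[\mu\Big(1+v_k+\frac{\xi_k^2}2\Big)+O(\mu^{3/2})\Big]+o(1).$$
The long-run mean of $1+v_k+\xi_k^2/2$ is $1$ in Case 1 and $\frac54+O(\sqrt\mu)$ in Case 2. Finally, $1-\omega^{-2}=4\kappa/(\kappa+1)^2$. □

We have not computed $\mu_0$. The next result is less precise, but it covers the value used in [12].

**Theorem 3.2.** *Let $n=2$, $\kappa\ge10$ and $0<\mu\le0.01$, with exact line search. Then, for all large $k$,*
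$$\frac{f(z_k)}{f(z_{k+1})}\le1+\frac{8\kappa}{(\kappa-1)^2}.$$

*Proof.* Since $\eta_k=1$, (2.1) gives
$$\frac{K_{k+1}}{K_k}=1+\frac{\theta_k(r_k-1)}{1+\gamma_k}\ge1-\mu. \tag{3.11}$$
Put $K_*=(w^2-\bar\lambda^2/4)^{1/2}$, so that $K_*^2\ge\frac{203}{324}w^2$. By Lemma 2.3, $K_k\le K_*$ exactly when $R_{k-1}\le\bar\lambda/2$ (type I) or $R_{k-1}\ge3\bar\lambda/2$ (type II).

Let $k$ be of type I, so that $t=S_k/R_{k-1}\ge3$. By (2.1)–(2.3), $\tau_k\ge(1-2\mu)S_k$ and $\tan^2\alpha_k\le\mu^2t$. Hence
$$r_k\ge\frac{(1-2\mu)t}{1+\mu^2t}>2.9.$$
So $K_{k+1}\ge K_k$, and every string of consecutive type I indices is finite.

Let $k$ be of type II. Then $R_k\le S_k\le\bar\lambda/2$, so $k+1$ is of type I and $r_k\le1/3$. By (2.1), $\gamma_{k+1}\le0.337\mu$, and hence $\theta_{k+1}/(1+\gamma_{k+1})\ge0.66\mu$. Thus
$$K_{k+2}\ge(1-\mu)(1+1.25\mu)K_k\ge(1+\mu/5)K_k.$$

It follows that $K_k>K_*$ for some $k$. Moreover, from any index with $K\ge(1-\mu)K_*$, another such index is reached within two steps. So eventually $K_k^2\ge(1-\mu)^4K_*^2>0.6w^2$.

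Then $|R_k-\bar\lambda|\le0.633\bar\lambda$, so $r_k\le4.45$ and $\gamma_{k+1}\le0.045$. Therefore $B_{k+1}^2\ge w^2/2$, and (2.11) gives the claim. □

**Corollary 3.1.** *Let $F_i(z)=\frac12\langle z,Az\rangle+\langle a_i,z\rangle$ for $1\le i\le m$, with $A$ symmetric positive definite. Suppose that a combination of the $\nabla F_i(z^*)$ with all weights positive vanishes. Let $P$ be the orthogonal projection onto*
$$\mathcal V=\{d:\langle a_i-a_1,d\rangle=0\text{ for all }i\}.$$
*For $z_1$ sufficiently near $z^*$, the three techniques with exact line search coincide and converge to a Pareto-optimal point $\bar z\in z_1+\mathcal V$. Under their respective hypotheses, Theorems 3.1 and 3.2 hold for every gap $F_i(z_k)-F_i(\bar z)$. Here $g_k=-u(z_k)$, and $n$ and $\kappa$ are determined by $PA|_{\mathcal V}$ and $z_1-\bar z$.*

*Proof.* The vector $-u(z)$ is the point of least norm in the convex hull of the gradients. The point of least norm in their affine hull is $P\nabla F_1(z)$. At $z^*$ this point is $0$, and it lies in the relative interior of the convex hull. The hull only translates as $z$ varies, so $u(z)=-P\nabla F_1(z)$ on a neighbourhood of $z^*$.

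For $d\in\mathcal V$ we have $\zeta(z,d)=\langle\nabla F_1(z),d\rangle$. So, while the iterates stay in that neighbourhood, (1.1) is the scalar method for $F_1$ on $z_1+\mathcal V$. Let $\bar z$ be the minimizer there. On this slice every gap equals $\frac12\langle z-\bar z,A(z-\bar z)\rangle$, which decreases along the run. Since $\bar z\to z^*$ as $z_1\to z^*$, the iterates stay in the neighbourhood. They converge to $\bar z$ by Kantorovich's bound. Finally, $u(\bar z)=0$, so $\bar z$ is Pareto-optimal by strict convexity. □

## 4. Examples and discussions

The two examples below are derived from the formulas above and involve no numerical experiments.

**Example 4.1 (the conjugate term can be very costly).** Take $A=\operatorname{diag}(1,\kappa)$ with $\kappa\ge10$, and $z_1=(1,1)$. For steepest descent, Lemma 2.3 gives $B_k=\kappa(\kappa-1)/(1+\kappa^2)<1$ for all $k\ge2$. By (2.11), each step divides $f$ by more than $1+\kappa$.

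With $0<\mu_1\le0.01$, Theorem 3.2 shows that each late step divides $f$ by at most $1+8\kappa/(\kappa-1)^2$. At high accuracy, the ratio of the iteration counts is therefore at least of order $\kappa\log\kappa$. For $\kappa=10^4$, steepest descent gains four decimal digits of $f$ per iteration. From the same point, YPR, YLS and YHS eventually need more than $2800$ iterations per digit. In particular, the asymptotic rate is discontinuous at $\mu_1=0$.

**Example 4.2 (some lower bound on $\kappa$ is needed).** Let $n=2$, $0<\mu<1$, $1<\kappa\le1/(1-\mu)$ and $\psi_1>0$. If $\theta_k=\mu$, then $\gamma_{k+1}=\mu r_k/(1-\mu)\ge\mu$, because $r_k\ge1/\kappa$. Hence $\theta_{2j}=\mu$ and $\theta_{2j+1}=0$ for all $j\ge1$.

By (2.10), $\psi_{2j-1}$ increases with $j$, so $r_{2j}\le S_2/R_1<1$. By (3.11), which holds for all $\mu$ and $\kappa$ in the plane, $K_k\to0$. Then (2.11) gives $f(z_{k+1})/f(z_k)\to0$, so the convergence is superlinear.

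The proof of Lemma 3.2 explains Example 4.1. In a fast, unbalanced zigzag, the truncation locks into a pattern in which the conjugate term acts only at every second step. Those are the steps at which it makes the zigzag more balanced, and a balanced zigzag is the slowest one.

## 5. Concluding remarks

For quadratics with $\kappa\ge2$, exact line search and sufficiently small $\mu_1$, we determined the asymptotic speed of YPR, YLS and YHS to first order in $\mu_1$, from every start. It exceeds the worst-case speed of steepest descent by a factor of at most $1+\frac54\mu_1+O(\mu_1^{3/2})$. Under the same hypotheses, Akaike's two-direction behaviour fails for every planar run.

Three questions remain open. We do not know whether $\mu_0$ can be taken as large as $0.01$. We have not decided whether $c_*=1$ actually occurs when $n\ge3$. The analysis also does not cover inexact line searches or objectives with different Hessians, so it makes no claim about the test results reported in [12].
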